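# Online Station Keeping of an Autonomous Underwater Vehicle: The Watch Radius Needed to Approach Clairvoyant Energy Use

Claude

*Autonomous unpublished manuscript*

**Abstract.** Station keeping under an unknown bounded force disturbance is studied for a vehicle that starts at rest. Power is modeled as a constant hotel load plus thrust raised to an exponent between $3/2$ and $2$. For every disturbance and every mission length, a causal controller must use at most $1+\epsilon$ times the energy of a clairvoyant controller that stays within distance $r$ of the station. For small $\epsilon$, the least watch radius that makes this possible is determined up to absolute constants. The result covers a linearly damped single-axis model for every $r$ and every damping coefficient, and a fully actuated nonlinear six degrees-of-freedom vehicle for sufficiently small $r$. In the latter case the radius is of order $r\epsilon^{-3/2}\log\Lambda$, where $\Lambda\ge2$ is the normalized disturbance bound. An explicit position feedback attains the bound, and no causal controller, even a randomized one, improves its order. On the single-axis model, linear controllers need a radius that grows at least linearly in $\Lambda$.

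## I. Introduction

An autonomous underwater vehicle (AUV) that holds station must remain in a prescribed watch region, and its mission ends when its battery is exhausted. Thrust is wasted on a wave that would have moved the vehicle only slightly, whereas a sustained force must be opposed. A controller that knew the future disturbance could separate the two cases. An online controller must decide as the disturbance unfolds.

Walters and Dixon [1] identify time on station as the objective and approach it through an $\mathrm H_\infty$ game with a quadratic cost. A later result [2] treats currents and uncertain hydrodynamics. Both give ultimate bounds on the state and policy errors. Neither compares the energy spent with the least energy that the actual disturbance requires. Marine practice relies on wave filters built around a model of the wave spectrum [3].

Comparison with a clairvoyant controller is the subject of competitive control. For linear systems with a weighted sum of state and input costs, the best ratio is a number fixed by the plant and the weights [4], [5]. Hard constraints are included in [6] for linear policies on a finite horizon. Competitive ratios for a class of nonlinear discrete-time problems appear in [7], and regret against a class of causal policies is bounded for constrained storage systems in [8]. These results do not determine how much accuracy must be given up to bring the energy ratio close to one.

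This paper answers that question. Let $\Lambda$ be the disturbance bound, measured in units of the thrust whose power equals the hotel load. For a single axis with damping $b\ge0$ and small $\epsilon$, the watch radius that is necessary and sufficient is, up to absolute constants,

$$
\mathcal R\triangleq\frac r{\sqrt\epsilon}\int_1^\Lambda\left(1+\frac1{\epsilon+b\sqrt{r/(a\sqrt\epsilon)}}\right)\frac{da}a. \tag{1}
$$

This is of order $r\epsilon^{-3/2}\log\Lambda$ when $b^2r\le\epsilon^{5/2}$, and of order $r\epsilon^{-1/2}\log\Lambda$ when $b^2r\ge\Lambda\sqrt\epsilon$. The first expression is also shown to be the answer for the nonlinear six degrees-of-freedom (DOF) vehicle of [1] when $r$ is small. The controller needs no disturbance model, forecast, or excitation, and does not use $\Lambda$.

Several ideas are borrowed. Granting an online algorithm an extra resource is standard in scheduling [9]. For first-order queues with random input, a square-root trade-off between power and delay is due to Berry and Gallager [10], and exponential weights on the backlog are used in [11]. Causal and noncausal pursuit of a Brownian path within a strip are compared in [12]. The velocity estimator is a causal form of Donoho's soft thresholding [13], with the square-root accuracy familiar from robust differentiation [14]. The new elements are the storage function that yields the ratio $1+\epsilon$ for a plant with inertia under arbitrary bounded disturbances, and the martingale construction that matches it.

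## II. Vehicle Model

The earth-fixed equations of motion are [1], [3]

$$
\bar M(\eta)\ddot\eta+\bar C\dot\eta+\bar D\dot\eta+\bar g(\eta)=\bar B(\eta)u+\bar\tau_d, \tag{2}
$$

where $\eta\in\mathbb R^6$ is the position and orientation relative to the station, $\bar M$ is the inertia matrix, and $\bar C$, $\bar D$, $\bar g$ describe Coriolis, damping, and restoring effects. The matrix $\bar B$ maps the thrusts $u\in\mathbb R^6$ to generalized forces, and $\bar\tau_d$ is the disturbance. In units for which the hotel load is one, the energy used by time $T$ is

$$
E_u(T)\triangleq T+\|u\|^s,\qquad \|u\|^s\triangleq\sum_i\int_0^T|u_i|^s\,dt,\qquad \tfrac32\le s\le2 .
$$

The choice $s=2$ with constant $\bar B$ gives the quadratic control effort of [1]. The choice $s=3/2$ is the static power law of a propeller. Throughout, $|\cdot|$ is the maximum norm.

**Assumption 1.** For $\eta$ near zero, $\bar M$ and $\bar B$ are Lipschitz and invertible, and $\bar C\dot\eta+\bar D\dot\eta+\bar g$ is locally Lipschitz in $(\eta,\dot\eta)$ and bounded by a multiple of $|\eta|+|\dot\eta|+|\dot\eta|^2$.

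Assumption 1 holds for a fully actuated, neutrally buoyant, trimmed vehicle with linear and quadratic drag. Define $x\triangleq\bar B(0)^{-1}\bar M(0)\eta$ and $d\triangleq\bar B(0)^{-1}\bar\tau_d$. Distances are measured in $x$. Solving (2) for the acceleration gives the following.

**Property 1.** There is a constant $K\ge1$ such that, for $|x|\le1/K$, the matrices $\bar M$ and $\bar B$ are invertible and

$$
\ddot x=u+d+h,\qquad |h|\le K\left(|x|(1+|u|+|d|)+|\dot x|+|\dot x|^2\right). \tag{3}
$$

**Assumption 2.** The vehicle starts at rest on station. The disturbance is a measurable function of time with $|d|\le\Lambda$, where $\Lambda\ge2$.

The analysis is first carried out for the scalar low-speed model

$$
\ddot x+b\dot x=u+d,\qquad b\ge0. \tag{4}
$$

Signals are extended by zero to negative times. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Let $s'\triangleq s/(s-1)$ and $\lceil z\rfloor^\alpha\triangleq\operatorname{sgn}(z)|z|^\alpha$, with $\operatorname{sgn}(0)=1$.

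## III. Formulation of the Endurance Game

The clairvoyant energy $E_r^*(d,T)$ is the infimum of $E_v(T)$ over all inputs $v\in L^s$ whose trajectory $y$ under $d$ satisfies $|y|\le r$ on $[0,T]$. The input $v$ may depend on all of $d$ and on $T$.

A *causal controller* assigns an input $u\in L^s_{\rm loc}$ to each disturbance and each value of an independent random seed. Disturbances that agree before time $t$ must receive inputs that agree before time $t$. Such a controller may know the model and measure the disturbance. It is *$(r,\epsilon)$-efficient with radius $\rho$* if, for every $d$ allowed by Assumption 2,

$$
\sup_{t\ge0}|x(t)|\le\rho\ \text{ almost surely},\qquad \mathbb E\,E_u(T)\le(1+\epsilon)E_r^*(d,T)\quad\forall T>0. \tag{5}
$$

The controller seeks the least $\rho$, and the opposing player selects $d$ and $T$. For a deterministic controller, (5) means that with $1+\epsilon$ times the battery, it remains on station at least as long as any clairvoyant controller of radius $r$.

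For a parameter $\delta\in(0,1]$ and a force level $a>0$, define

$$
\ell\triangleq\frac r\delta,\qquad\omega(a)\triangleq\sqrt{\frac a\ell},\qquad\mu(a)\triangleq\delta^2\omega(a)+b,
$$

$$
L(a)\triangleq\ell\left(1+\frac{\omega(a)}{\mu(a)}\right),\qquad I_\delta(\Lambda)\triangleq\int_1^\Lambda L(a)\frac{da}a .
$$

Then $\mathcal R=I_{\sqrt\epsilon}(\Lambda)$.

**Property 2.** For $\kappa\ge1$, $L(a)\le L(\kappa a)\le\sqrt\kappa L(a)$, and changing $\delta$ by a factor $\kappa$ changes $L$ by at most a factor $\kappa^3$. Hence, for $\Lambda\ge2$, $L(\Lambda)\le CI_\delta(\Lambda)$. Moreover, $I_\delta(\Lambda)$ changes by a bounded factor when $\delta$ is rescaled, or $\Lambda$ is enlarged, by a bounded factor.

## IV. Approximate Solution

Define the force scale $F(x)\ge1$ by $|x|=2I_\delta(F(x))$. In this section and the next, $\omega$ and $\mu$ are evaluated at $F$. Since $|F'|=F/(2L)$,

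$$
|F'|\le\frac F{2\ell},\qquad|F'|\le\frac{\omega\mu}2. \tag{6}
$$

A spring $\phi$ and a damper $\psi$ are defined by

$$
\phi(x)\triangleq\operatorname{sgn}(x)\left(F^{s-1}-1\right),\qquad Q(x,p)\triangleq F(x)+\frac{p^2}\ell,\qquad\psi(x,p)\triangleq Q^{s-3/2}\frac p{\sqrt\ell}.
$$

They satisfy

$$
|\phi|\le Q^{s-1},\qquad(p^2/\ell)^{s-1}\le|\psi|\le Q^{s-1},\qquad\omega|p|\le Q/2. \tag{7}
$$

The damper is not driven by the true velocity, which can be large during small oscillations that require no thrust. Let $\operatorname{sat}$ be the projection onto $[-4r,4r]$, let $\operatorname{dz}(z)\triangleq z-\operatorname{sat}(z)$, and let $\Delta_\tau x(t)\triangleq x(t)-2x(t-\tau)+x(t-2\tau)$. The controller is

$$
\hat p\triangleq\sum_{\tau\in\{2^j:\,j\in\mathbb Z\}}\frac{\operatorname{dz}(\Delta_\tau x)}{2\tau},\qquad\lambda\triangleq-\phi(x)-\psi(x,\hat p),\qquad u=\lceil\lambda\rfloor^{1/(s-1)}. \tag{8}
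$$

On histories with $|\dot x|\le V$, the terms with $\tau\le2r/V$ vanish and the remaining weights are summable. On such histories $\hat p$ is therefore continuous in time and Lipschitz in the supremum norm of $x$. Picard iteration gives a unique closed-loop solution, which continues as long as $(x,\dot x)$ remains bounded.

The controller is analyzed relative to a *comparison signal*: a function $e$ that starts from rest, has $\ddot e\in L^s$, and satisfies $|x-e|\le r$ on $[0,T]$. Define

$$
p\triangleq\dot e,\qquad q\triangleq\dot p+bp,\qquad m(t)\triangleq\sup_{\tau>0}\frac1\tau\int_{t-\tau}^t|\dot p|.
$$

Because $bp$ is the convolution of $q$ with $b\exp(-bt)$, the first inequality in

$$
\|\dot p\|\le2\|q\|,\qquad\|m\|\le C\|\dot p\| \tag{9}
$$

holds both in $L^s$ and in $L^\infty$. The second is the Hardy–Littlewood maximal inequality [15], whose constant is uniform for $s\in[3/2,2]$.

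**Lemma 1.** For every comparison signal, $|\hat p-p|\le8\sqrt{rm}$.

*Proof.* The quantity $\Delta_\tau e/(2\tau)$ is the difference between the backward difference quotients of $e$ with steps $\tau$ and $2\tau$. Its sum over dyadic $\tau$ therefore telescopes to $p$. Write $\Delta_\tau x=\Delta_\tau e+z$, where $|z|\le4r$. Then

$$
|\operatorname{dz}(\Delta_\tau x)-\Delta_\tau e|=|\operatorname{sat}(z)-\operatorname{sat}(\Delta_\tau e+z)|\le\min(|\Delta_\tau e|,8r).
$$

Since $|\Delta_\tau e|\le\tau\int_{t-2\tau}^t|\dot p|\le2\tau^2m$, it follows that $|\hat p-p|\le\sum_\tau\min(\tau m,4r/\tau)$. Splitting the sum at $\tau=2\sqrt{r/m}$ gives two geometric series, each at most $4\sqrt{rm}$. ∎

**Lemma 2.** Let $\bar\lambda\triangleq-\phi(e)-\psi(e,p)$, $n\triangleq\lambda-\bar\lambda$, and $Q=Q(e,p)$. Then

$$
|n|\le C\delta Q^{s-1}+C(Q+m)^{s-3/2}\sqrt{\delta m}. \tag{10}
$$

*Proof.* By (6), $\log F$ varies by at most $\delta/2$ between $e$ and $x$, and $\phi'\le F^{s-1}/(2\ell)$. Replacing $e$ by $x$ thus changes $\phi$ and $\psi$ by at most $C\delta Q^{s-1}$. Next, $0\le\partial_p\psi\le2Q^{s-3/2}/\sqrt\ell$ at every point, and Lemma 1 gives $(\hat p-p)^2/\ell\le64\delta m$. By the mean value theorem, replacing $p$ by $\hat p$ contributes at most the second term of (10). ∎

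## V. Stability Analysis

In this section $\delta$ is smaller than a suitable absolute constant, and $u$ is given by (8).

**Lemma 3.** If $\ddot x+b\dot x=u+w$ on $[0,T]$, where $|w|\le W$ and $W\ge1$, then $Q(x,\dot x)\le CW$ and $|u|\le CW$ on $[0,T]$.

*Proof.* Take $e=x$, and let a star denote the supremum of an absolute value on $[0,T]$. By (9), $m^*\le2(u^*+W)$. By (10), (7), and (8),

$$
(n^*)^{1/(s-1)}\le C\sqrt\delta\,(Q^*+u^*+W),\qquad u^*\le C\left(Q^*+(n^*)^{1/(s-1)}\right).
$$

For small $\delta$ these give $u^*\le C(Q^*+W)$ and

$$
A\triangleq\left(1+n^*+W^{s-1}\right)^{1/(s-1)}\le CW+C\sqrt\delta\,Q^*.
$$

It is therefore enough to prove $Q^*\le55A$.

Let $\hat F\triangleq\max(F^*,A)$. If $p^2/\ell>4\hat F$, then $|\psi|>2\hat F^{s-1}\ge|\phi|+n^*+W^{s-1}$. In that case $u$ opposes $p$ and $|u|>W$, so $p\dot p<0$. Hence $p^2/\ell\le4\hat F$ throughout.

Now consider a time interval on which $x>0$ and $F\ge4A$. Whenever $p>0$ on this interval,

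$$
-\lambda\ge2A^{s-1}-1-n^*+(p^2/\ell)^{s-1}=A^{s-1}+W^{s-1}+(p^2/\ell)^{s-1}.
$$

The map $z\mapsto z^{1/(s-1)}$ is superadditive, so $\dot p\le-A-p^2/\ell$. With $p_+\triangleq\max(p,0)$, it follows that

$$
x+\tfrac\ell2\log\left(A+p_+^2/\ell\right)
$$

is nonincreasing on the interval. Thus $x$ passes the point where $F=4A$ by at most $\frac\ell2\log(1+4\hat F/A)$. The case $x<0$ is symmetric. By (6), $\hat F/A\le4(1+4\hat F/A)^{1/4}$, which forces $\hat F\le11A$. Finally, $Q^*\le5\hat F\le55A$. ∎

The energy estimate uses the uniform convexity of $L^s$. Taylor's formula gives

$$
|f-q|^s\ge|f|^s-s\lceil f\rfloor^{s-1}q+\tfrac38q^2(|f|+|q|)^{s-2}.
$$

Integrating and applying Hölder's inequality to the last term yields

$$
\|f-q\|^s\ge\|f\|^s-s\int_0^T\lceil f\rfloor^{s-1}q\,dt+\tfrac38\|q\|^2(\|f\|+\|q\|)^{s-2}. \tag{11}
$$

**Lemma 4.** If a comparison signal satisfies $\ddot e+b\dot e=u-v$, then

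$$
\|u\|^s-\|v\|^s\le C\delta^2\left(T+\|u\|^s\right).
$$

*Proof.* All functions below are evaluated at $(e,p)$. Consider the storage function

$$
S\triangleq\Psi+\phi p+\int_0^e\mu\phi,\qquad\Psi\triangleq\frac{\sqrt\ell}{2s-1}\left(Q^{s-1/2}-F^{s-1/2}\right),
$$

for which $\partial_p\Psi=\psi$. Let $k\triangleq F^{s-3/2}/\sqrt\ell$, which is nondecreasing in $|e|$. Then $p\psi\ge kp^2$, $\Psi\ge kp^2/2$, and, by (6), $\phi'\le k\mu/2$. Hence $\Psi+\phi p\ge-\phi^2/(2k)$. For $e>0$, the derivative of $\phi^2/(2k)$ is at most $\mu\phi$. By symmetry, $S\ge0$ everywhere.

Since $1-(F/Q)^{s-3/2}\le1-F/Q$,

$$
0\le\partial_F\Psi=\frac{\sqrt\ell}2\left(Q^{s-3/2}-F^{s-3/2}\right)\le\frac{p\psi}{2Q}.
$$

Using (6) and (7), $|p\,\partial_e\Psi|\le\mu p\psi/8$ and $\phi'p^2\le\mu p\psi/2$. Therefore, almost everywhere,

$$
\dot S\le(\psi+\phi)\dot p+\mu p(\psi+\phi)=-\bar\lambda q-\delta^2\omega p\bar\lambda\le-\bar\lambda q+\delta^2Q^s.
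$$

Because $S$ vanishes at $t=0$,

$$
\int_0^T\bar\lambda q\,dt\le\delta^2\|Q\|^s. \tag{12}
$$

To bound $\|Q\|$, it is first shown that

$$
\omega p\phi\le-cQ^s+C\left(1+|\bar\lambda|^{s'}\right). \tag{13}
$$

If $Q^{s-1}\le8(1+|\bar\lambda|)$, then (13) follows from (7). Otherwise, set $z_1\triangleq\operatorname{sgn}(e)(F/Q)^{s-1}$ and $z_2\triangleq p/\sqrt{\ell Q}$. These satisfy

$$
|z_1|+|z_2|\ge\frac FQ+\frac{p^2}{\ell Q}=1,\qquad|z_1+z_2|=\frac{|\operatorname{sgn}(e)-\bar\lambda|}{Q^{s-1}}<\frac18.
$$

They thus have opposite signs and magnitudes at least $7/16$. Since $Q^{s-1}>8$, it follows that $|\phi|\ge cQ^{s-1}$, $\omega|p|\ge cQ$, and $p\phi<0$, which proves (13). The left side of (13) is the time derivative of $\int_0^e\omega\phi\ge0$. Integration gives

$$
\|Q\|^s\le C\left(T+\|\bar\lambda\|_{s'}^{s'}\right), \tag{14}
$$

where $\|\cdot\|_{s'}$ is the norm of $L^{s'}(0,T)$.

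Let $X\triangleq\|Q\|+\|q\|$ and $\vartheta\triangleq\|q\|/X$. By (9), (10), and Hölder's inequality,

$$
\|n\|_{s'}\le C\left(\delta+\sqrt{\delta\vartheta}\right)X^{s-1},\qquad\|u\|^{s-1}=\|\lambda\|_{s'}\le CX^{s-1}.
$$

Apply (11) with $f=u$, so that $f-q=v$ and $\lceil f\rfloor^{s-1}=\bar\lambda+n$. By (12) and Young's inequality,

$$
\|u\|^s-\|v\|^s\le\left(2\delta^2+C\delta\vartheta+C\delta^{1/2}\vartheta^{3/2}-c\vartheta^2\right)X^s\le\left(C\delta^2-c\vartheta^2\right)X^s.
$$

If the right side is nonpositive, the lemma holds. Otherwise $\vartheta\le C\delta$, so $X\le2\|Q\|$ and $\|n\|_{s'}\le C\delta X^{s-1}$. Then (14) gives $X^s\le C(T+\|u\|^s+\delta^{s'}X^s)$. Absorbing the last term completes the proof. ∎

**Theorem 1.** Consider (4) under Assumption 2, with any $b\ge0$, $r>0$, and $0<\epsilon\le1$. For a sufficiently small absolute constant $c_0$, the controller (8) with $\delta=c_0\sqrt\epsilon$ is $(r,\epsilon)$-efficient with radius $C\mathcal R$, and $|u|\le C\Lambda$.

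*Proof.* Lemma 3 with $w=d$ gives global existence, the thrust bound, and $|x|\le2I_\delta(C\Lambda)$. By Property 2, this radius is at most $C\mathcal R$.

Let $y$ be any trajectory under the same disturbance, with input $v$ and $|y|\le r$ on $[0,T]$. Then $e=x-y$ is a comparison signal and $\ddot e+b\dot e=u-v$. Lemma 4 gives $(1-C\delta^2)E_u(T)\le E_v(T)$. Taking the infimum over $v$ proves (5). ∎

## VI. Optimality Analysis

The lower bound follows Yao's method [16] of averaging over a random disturbance. The disturbance is a staircase. A clairvoyant controller saves energy at every step by moving shortly before the step occurs. A martingale identity limits the total saving of a causal controller.

**Theorem 2.** There is an absolute constant $\epsilon_0>0$ with the following property. For (4) under Assumption 2, with any $b\ge0$, $r>0$, and $0<\epsilon\le\epsilon_0$, every $(r,\epsilon)$-efficient causal controller has radius $\rho\ge c\mathcal R$.

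*Proof.* Let $\delta\le1/10$, to be selected at the end, and write $I=I_\delta(\Lambda)$.

*Choice of force range.* Split $[1,\Lambda]$ at the point where $\delta^2\omega=b$, if there is one. One piece carries at least half of $I$. If the ratio of its endpoints is less than two, enlarge it within $[1,\Lambda]$ until the ratio is two. Call the result $[a_-,a_+]$. On all of $[a_-/8,a_+]$, the inequality in one of the following cases holds.

- Inertial case, $b\le4\delta^2\omega$: set $\tilde\mu=\delta^2\omega$, $\tau=1/\omega$, and $\alpha=s-\frac12$.
- Viscous case, $\delta^2\omega\le4b$: set $\tilde\mu=b$, $\tau=(\omega+b)/\omega^2$, and $\alpha=s-1$.

In each case $M(a)\triangleq\tilde\mu a^{s-1}$ is a constant multiple of $a^\alpha$. Substituting $a=\ell\omega^2$ gives

$$
a^s\tau\asymp ML,\qquad r\left(\tau^{-1}+b\right)\asymp\delta a\tau,\qquad b+\delta^2/\tau\le C\tilde\mu. \tag{15}
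$$

*The disturbance.* Let $a_0=a_-/2$ and $a_{k+1}=a_k(1\pm\delta)^{1/\alpha}$, with independent fair signs. Stop at the first index $\sigma$ for which $a_\sigma\le a_0/2$ or $a_\sigma\ge a_+/2$. All levels lie in $[a_-/8,a_+]$. A long run of equal signs ends the walk, so $\sigma$ has exponential tails. With subscripts denoting evaluation at $a_k$, the sequence $M_{k+1}=M_k(1\pm\delta)$, stopped at $\sigma$, is a bounded martingale.

Set $t_0=0$ and $t_{k+1}=t_k+\tau_k$. Let $d=a_k$ on $[t_k,t_{k+1})$ for $k<\sigma$, and $d=a_\sigma$ afterward. Let $\theta\triangleq\tau_\sigma/\delta^2$, and draw $T$ uniformly from $[t_\sigma+\theta,t_\sigma+2\theta]$. Define

$$
Z\triangleq\mathbb E\sum_{k<\sigma}a_k^s\tau_k,\qquad Y\triangleq\mathbb E\|d\|^s.
$$

To estimate $Z$, let $M_+\triangleq M(a_+/2)\ge\sqrt2M_0$, write $\tilde L(M(a))=L(a)$, and define

$$
G(M)\triangleq\int_{M_0}^{M_+}(M-z)_+\tilde L(z)\frac{dz}z.
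$$

By Property 2, $G(M_+)\ge cM_+I$. Since $0\le G''(M)\le\tilde L(M)/M$, the conditional expected increment of $G(M_k)$ is at most $C\delta^2M_kL_k$. Optional stopping gives

$$
M_0\le M_0/\sqrt2+(1+\delta)M_+\,\mathbb P(M_\sigma\ge M_+),
$$

so $\mathbb EG(M_\sigma)\ge cM_0I$. As $G(M_0)=0$, (15) yields $Z\ge c\delta^{-2}M_0I$.

The final constant segment contributes at most $C\delta^{-2}\mathbb E[M_\sigma]L(\Lambda)\le C\delta^{-2}M_0I$ to $Y$. Also $d\ge1/8$. Hence

$$
c\delta^{-2}M_0I\le Z\le Y\le CZ,\qquad\mathbb ET\le64Y. \tag{16}
$$

*The clairvoyant energy.* Fix a smooth function $\zeta$ supported in $(-\frac14,\frac14)$ with $\zeta(0)=\zeta'(0)=1$. For a small absolute constant $\gamma$, let

$$
y(t)=-\gamma r\sum_{k=1}^\sigma\operatorname{sgn}(a_k-a_{k-1})\,\zeta\!\left(\frac{t-t_k}{\tau_k}\right).
$$

The summands have disjoint supports in $(0,T)$, and $|y|\le r$. This trajectory is produced by $v=q_y-d$, where $q_y=\ddot y+b\dot y$. Concavity of $z\mapsto z^{s/2}$ gives

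$$
|v|^s\le d^s-sd^{s-1}q_y+d^{s-2}q_y^2.
$$

Write $\lambda_k\triangleq a_k^{s-1}$. By (15), the $k$th summand contributes

$$
\gamma r|\lambda_k-\lambda_{k-1}|\left(\tau_k^{-1}+b\right)\ge c\gamma\delta^2a_k^s\tau_k
$$

to $\int d^{s-1}q_y$. On its support $|q_y|\le C\gamma\delta a_k$, so it contributes at most $C\gamma^2\delta^2a_k^s\tau_k$ to $\int d^{s-2}q_y^2$. Consecutive values of $a_k^s\tau_k$ are comparable. For small $\gamma$, (16) therefore gives

$$
\mathbb E\,E_r^*(d,T)\le\mathbb ET+Y-c\delta^2Y. \tag{17}
$$

*The causal energy.* Let $x$ be the trajectory of an efficient controller, and set $q=\ddot x+b\dot x=u+d$. By (5), $\mathbb E\|q\|^s<\infty$. Since $|\dot x|\le2T^{1/s'}\|q\|$ on $[0,T]$, the sums below are integrable.

Given the seed and $a_0,\dots,a_k$, the mean of $\lambda_{k+1}$ is $(1-\beta)\lambda_k$, where

$$
\beta=1-\tfrac12(1+\delta)^{(s-1)/\alpha}-\tfrac12(1-\delta)^{(s-1)/\alpha}\in[0,\delta^2].
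$$

In the viscous case $\beta=0$. By causality, the same information determines $x(t_{k+1})$ and $\dot x(t_{k+1})$. Summation by parts gives, for $z=x$ and for $z=\dot x$,

$$
\mathbb E\int_0^Td^{s-1}\dot z\,dt=\mathbb E[\lambda_\sigma z(T)]+\beta\,\mathbb E\sum_{k<\sigma}\lambda_kz(t_{k+1}). \tag{18}
$$

For $z=x$, the right side is at most $\rho\lambda_0$, because $\mathbb E\lambda_\sigma+\beta\,\mathbb E\sum_{k<\sigma}\lambda_k=\lambda_0$. By (15), $b\rho\lambda_0\le C\rho M_0$.

For $z=\dot x$, averaging over $T$ bounds the first term of (18) by $2\rho\,\mathbb E[\lambda_\sigma/\theta]\le C\rho M_0$. The second term occurs only in the inertial case, where $\lambda_k/\tau_k=M_k/\delta^2$. It is bounded using

$$
\dot x(t_{k+1})\le\frac{x(t_{k+1})-x(t_k)}{\tau_k}+\int_{t_k}^{t_{k+1}}|\ddot x|\,dt
$$

and a second summation by parts,

$$
\mathbb E\sum_{k<\sigma}M_k\left(x(t_{k+1})-x(t_k)\right)=\mathbb E[M_\sigma x(t_\sigma)]\le\rho M_0.
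$$

Together with (9) and Hölder's inequality, these estimates give

$$
\mathbb E\int_0^Td^{s-1}q\,dt\le C\rho M_0+2\delta^2\,\mathbb E\left[\|d\|^{s-1}\|q\|\right].
$$

Apply (11) with $f=d$. Since $4\delta^2z-\frac38z^2(1+z)^{s-2}\le C\delta^4$ for all $z\ge0$, taking $z=\|q\|/\|d\|$ yields

$$
\mathbb E\,E_u(T)\ge\mathbb ET+Y-C\rho M_0-C\delta^4Y. \tag{19}
$$

Averaging (5) over $(d,T)$ and using (16), (17), and (19),

$$
C\rho M_0\ge\left(c\delta^2-C\delta^4-65\epsilon\right)Y.
$$

Select $\delta$ to be a large absolute multiple of $\sqrt\epsilon$, and then select $\epsilon_0$ small. The right side is then at least $c\delta^2Y\ge cM_0I$. Property 2 gives $\rho\ge c\mathcal R$. ∎

The logarithm cannot be removed by accepting a larger constant energy ratio, and it cannot be attained by linear control.

**Theorem 3.** Consider (4) under Assumption 2, with any $b\ge0$, $r>0$, and $\epsilon>0$. Every $(r,\epsilon)$-efficient causal controller satisfies

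$$
\rho\ge r\left(\frac{\log\Lambda}{4\log(C(1+\epsilon))}-1\right).
$$

If the controller is a deterministic linear map $d\mapsto u$ and $\Lambda\ge36\epsilon^{1/s}$, then $\rho\ge r\Lambda/(72\epsilon^{1/s})$.

*Proof.* For $f>0$, let $\tau$ solve $r(\tau^{-2}+b\tau^{-1})=f$. A *pulse of level $f$* is $d=\ddot w+b\dot w$ on $[0,\tau]$, where $w=r(3t^2/\tau^2-2t^3/\tau^3)$. It satisfies $|d|\le6f$ and moves an uncontrolled vehicle a distance $r$, from rest to rest.

The impulse response of (4) is at most $\min(t,1/b)$, which is at most $3r/(f\tau)$ for $t\le2\tau$. Thrust applied during the pulse therefore changes the position at any time up to $2\tau$ by at most

$$
3r\left(\frac1{f^s\tau}\int_0^\tau|u|^s\,dt\right)^{1/s}. \tag{20}
$$

Concatenate pulses of levels $f_i=\kappa^i$ for $1\le i\le N\triangleq\lfloor\log(\Lambda/6)/\log\kappa\rfloor$, where $\kappa\ge6$. Their durations satisfy $\tau_i/\kappa\le\tau_{i+1}\le\tau_i/2$, so $f_i^s\tau_i$ grows by a factor of at least $\sqrt\kappa$ per pulse.

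If the mission ends with pulse $i$, a clairvoyant controller can cancel the earlier pulses and apply no thrust during the last. Its energy is at most

$$
2\tau_1+36\sum_{j<i}f_j^s\tau_j\le74f_i^s\tau_i/\sqrt\kappa.
$$

Take $\sqrt\kappa=36\cdot74(1+\epsilon)$. By (5) and (20), the thrust applied during each pulse offsets at most $r/2$ of the final position in expectation. Hence $\rho\ge Nr/2$, which is also trivially true if $N\le0$. This proves the first claim.

For the second claim, use one pulse of level $f=6\epsilon^{1/s}$. The clairvoyant energy is $\tau$, so $\int_0^\tau|u|^s\le\epsilon\tau$, and (20) gives $x(\tau)\ge r/2$. Multiplying the pulse by $\Lambda/(6f)$ keeps it admissible and, by linearity, multiplies $x(\tau)$ by the same factor. ∎

**Remark 1.** On the model (4), any quadratic solution of the Hamilton–Jacobi–Isaacs equation in [1] gives a linear policy. The second bound of Theorem 3 applies to that policy for every choice of weights. It also applies to linear wave filters and to linear controllers designed by the criteria of [4]–[6].

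## VII. Analysis of the Six DOF Vehicle

**Theorem 4.** Let Assumptions 1 and 2 hold, let $0<\epsilon\le\epsilon_0/2$, and suppose that

$$
0<r\le\frac{c_1\epsilon^{7/2}}{K^2\Lambda\log\Lambda}, \tag{21}
$$

where $c_1$ is a sufficiently small absolute constant. Then the infimum $\rho^*$ of the radii of $(r,\epsilon)$-efficient causal controllers for (2) satisfies

$$
\rho^*\asymp r\epsilon^{-3/2}\log\Lambda.
$$

The upper bound is attained, with $|u|\le C\Lambda$, by applying (8) to each coordinate of $x$, with $b=0$ and $\delta$ a small absolute multiple of $\sqrt\epsilon$.

*Proof.* Fix this multiple so that $6C\delta^2\le\epsilon/20$ for the constant $C$ of Lemma 4. Let $\bar\rho\triangleq C_1r\epsilon^{-3/2}\log\Lambda$, with $C_1$ so large that $\bar\rho$ exceeds both $\ell$ and the radius supplied by Lemma 3 for $b=0$ and $W=2\Lambda$. Set $\gamma\triangleq\sqrt{\bar\rho\Lambda}$. By (21), $K\gamma\le\sqrt{C_1c_1}\,\epsilon$. For small $c_1$, this implies $\gamma\le1$ and $\bar\rho<1/K$.

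First consider any trajectory of (2) with input $u\in L^s$ and $|x|\le\bar\rho$ on $[0,T]$. Let $m$ be the maximal function of $|\ddot x|$, as in Section IV. Taylor's formula gives $|\dot x|\le2\bar\rho/\tau+\tau m/2$ for every $\tau>0$, and hence $|\dot x|^2\le4\bar\rho m$. Substitution into (3) and the maximal inequality give

$$
|h|\le K\gamma\left(3+|u|+5m/\Lambda\right),\qquad\|m\|\le C\left(\|u\|+\Lambda T^{1/s}+\|h\|\right).
$$

For small $c_1$, the term $\|h\|$ can be absorbed, and

$$
\|h\|\le\frac\epsilon{20}E_u(T)^{1/s}. \tag{22}
$$

For the upper bound, consider the closed loop and the continuous function

$$
\bar h\triangleq K\left(|x|(1+|u|+\Lambda)+|\dot x|+|\dot x|^2\right),
$$

which starts at zero. While $\bar h\le\Lambda$ and $|x|\le1/K$, Lemma 3 applies to each coordinate with $w=d_i+h_i$. It gives $|x|\le\bar\rho$, $|\dot x|^2\le C\gamma^2$, and $|u|\le C\Lambda$. These imply $\bar h\le CK\gamma<\Lambda$. By continuity, the solution is global and the bounds hold for all time.

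Let $y$ be a trajectory of (2) with the same disturbance, input $v$, and $|y|\le r$. Denote the remainders in (3) along $x$ and $y$ by $h_x$ and $h_y$. Then $e=x-y$ satisfies $\ddot e=u-v'$, where $v'=v-h_x+h_y$. Summing Lemma 4 over the coordinates gives $(1-\epsilon/20)E_u\le E_{v'}$. By the triangle inequality and (22),

$$
\left(1-\frac\epsilon{10}\right)E_u^{1/s}\le\left(1+\frac\epsilon{20}\right)E_v^{1/s}.
$$

Hence $E_u\le(1+\epsilon)E_v$, as required.

For the lower bound, it suffices to consider an efficient controller with radius $\rho\le\bar\rho$. From it, construct a causal controller for (4) with $b=0$. Given a scalar disturbance, apply it to the first coordinate of a simulated vehicle (3), and output $u'=u_1+h_1$. The scalar trajectory is $x_1$, so its radius is at most $\rho$. By (22), $E_{u'}\le(1+\epsilon/20)^sE_u$.

Conversely, let $y$ be a scalar trajectory with input $v'$ and $|y|\le r$. Full actuation allows the vehicle to follow $(y,0,\dots,0)$ with an input $v\in L^s$, and $v=(v',0,\dots,0)-h_y$. By (22), $(1-\epsilon/20)^sE_v\le E_{v'}$. The scalar controller therefore has energy ratio at most

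$$
(1+\epsilon)\left(\frac{1+\epsilon/20}{1-\epsilon/20}\right)^s\le1+2\epsilon.
$$

Theorem 2 with $b=0$ gives $\rho\ge cr\epsilon^{-3/2}\log\Lambda$. ∎

**Remark 2.** The only model information used by the controller in Theorem 4 is the power law and the matrix $\bar B(0)^{-1}\bar M(0)$. The drag, Coriolis, and restoring terms enter only through the constant $K$ in (21).

## VIII. Conclusion

For small $\epsilon$, the watch radius that an online controller needs in order to come within a factor $1+\epsilon$ of clairvoyant energy use has been determined up to absolute constants. It is given by (1) for the single-axis model, and is of order $r\epsilon^{-3/2}\log\Lambda$ for the nonlinear six DOF vehicle under (21). A stiffening spring and a damper driven by a thresholded velocity estimate attain these bounds for every admissible disturbance and mission length.

The constants have not been optimized, and (21) confines the nonlinear result to tight tolerances. The trade-off for large watch regions, where quadratic drag and changes of heading matter, remains open. Thruster dynamics and thrust limits close to the disturbance bound are also left for future work.

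## References

[1] P. Walters and W. E. Dixon, "Online approximate optimal station keeping of an autonomous underwater vehicle," arXiv preprint, Oct. 2013.

[2] P. Walters, R. Kamalapurkar, F. Voight, E. M. Schwartz, and W. E. Dixon, "Online approximate optimal station keeping of a marine craft in the presence of a current," arXiv:1710.10511.

[3] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. Wiley, 2011.

[4] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, 2023.

[5] O. Sabag, S. Lale, and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782.

[6] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Safe control with minimal regret," arXiv:2203.00358.

[7] W. Pan, G. Shi, Y. Lin, Y. Yue, and A. Wierman, "Online optimization with feedback delay and nonlinear switching cost," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

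[8] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690.

[9] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[10] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[11] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[12] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, 2015.

[13] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inf. Theory*, 1995.

[14] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, 1998.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970, ch. I.

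[16] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE Symp. Found. Comput. Sci.*, 1977.
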